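# A short convergence analysis of the CVaR model for the stochastic second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Zhang formulated the stochastic second-order cone complementarity problem as a conditional value-at-risk (CVaR) model and approximated it by smoothing and independent sampling. Their convergence results say that, as the sample size tends to infinity and the smoothing parameter tends to zero, accumulation points of global optimal solutions are globally optimal and accumulation points of stationary points are Clarke stationary, with probability one. We derive both results from one elementary lemma on real-valued sample averages. A stationary point of an approximation problem globally minimizes the convex function obtained by linearizing the loss, so each result follows by taking the limit of an inequality. The proof uses no set-valued law of large numbers, no interchange of subdifferential and expectation, and no Lipschitz gradient. It requires the loss to be continuously differentiable in the decision variable, with integrable local bounds on the loss and its gradient. This covers the setting of Luo and Zhang.

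**MSC:** 90C33; 90C15; 65K10

**Keywords:** Second-order cone complementarity problem; Conditional value-at-risk; Sample average approximation; Smoothing function; Linearization; Stationary point

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset R^n$ be a product of second-order cones
$$
\mathcal K^{l}=\{(x_1,x_2)\in R\times R^{l-1}\mid \|x_2\|\le x_1\}.
$$
Given a probability space $(\Omega,\mathcal F,\mathcal P)$ and a mapping $f:R^n\times\Omega\to R^n$, the stochastic second-order cone complementarity problem (SSOCCP) asks for $x$ with
$$
x\in\mathcal K,\qquad f(x,\omega)\in\mathcal K,\qquad x^Tf(x,\omega)=0\qquad\text{almost surely}. \tag{1.1}
$$

Such an $x$ need not exist. Luo and Zhang [11] therefore minimize the CVaR of a merit function for (1.1), as Chen and Lin [4] had done for stochastic variational inequalities. They replace the expectation by a sample average and smooth the plus function. Their main results concern the limits of global optimal solutions [11, Theorem 5.1] and of stationary points [11, Theorem 5.2]. The second is the harder one, because the limiting objective may be both nonconvex and nonsmooth.

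Several methods are known for results of this kind. The proof in [11] embeds the smoothed gradients in a set-valued mapping and checks its upper semicontinuity. It then applies a lemma of [4] on set-valued sample averages and interchanges subdifferential and expectation. Xu and Zhang [20] and Meng et al. [12] had earlier proved convergence of smoothing schemes to weak stationary points. Shapiro and Xu [17] and, more recently, Le [9] give general limit theorems for set-valued averages. For problems without smoothing, Milz [13] combines an epigraphical law of large numbers with Clarke regularity and Clarke's interchange theorem. Tian and Royset [18] obtain uniform laws for subdifferentials under separability or definability conditions.

The methods closest to ours work with function values. Davis and Drusvyatskiy [6] deduce convergence of subgradients from convergence of values for weakly convex objectives. For the present model, the standard verification of weak convexity uses second derivatives of $f$ and a further theorem, due to Chen et al. [2], that the merit function has a Lipschitz gradient. Qi et al. [15] use a scalar uniform law of large numbers to prove consistency of certain directional stationary points, for unsmoothed problems whose pieces have Lipschitz gradients.

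In this paper we apply the law of large numbers to the objective with *linearized* loss. Stationarity then becomes an exact inequality between function values, and smoothing changes these values only by a uniformly small amount. We never take a limit of gradients, and we need no curvature estimate. Both theorems of [11] follow from the same short lemma.

The ingredients are classical. Describing stationarity through a convex linearization is standard in composite optimization (see Burke [1] and, for expectations, Duchi and Ruan [7]). Passing to the limit in scalar optimality conditions is the idea behind Polak's consistent approximations [14]. The lemma is a form of the uniform law of large numbers [8], and we prove it by Wald's bracketing argument [19]. Our contribution is to combine these into a short, complete proof.

Section 2 states the assumption and the standard facts we use. Section 3 describes the model and its approximation problems. Section 4 proves the two convergence theorems, and Sect. 5 concludes. The level set results of [11, Sect. 4] play no part in these theorems and are not treated here.

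## 2 Preliminaries

On $R\times R^{l-1}$ the Jordan product is $x\circ y=(x^Ty,\ y_1x_2+x_1y_2)$. Write $x^2=x\circ x$, and for $w\in\mathcal K^l$ let $\sqrt w$ be the unique element of $\mathcal K^l$ whose square is $w$. With these operations taken block by block, the Fischer–Burmeister merit function is
$$
\Phi_{\rm FB}(x,y):=\big\|x+y-\sqrt{x^2+y^2}\big\|^2 .
$$
It is continuously differentiable on $R^n\times R^n$ [3]. This fact is already needed to define stationary points of the approximation problems. The loss function is
$$
g(x,\omega):=\Phi_{\rm FB}(x,f(x,\omega)),
$$
and $\nabla g$ denotes its gradient in $x$. We assume the following throughout.

**Assumption 2.1** The function $g$ is continuously differentiable in $x$ and measurable in $\omega$. For each $r>0$ there is an integrable function $M_r$ such that
$$
|g(x,\omega)|+\|\nabla g(x,\omega)\|\le M_r(\omega)\qquad\text{for all }\|x\|\le r,\ \omega\in\Omega .
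$$

The gradient is then measurable in $\omega$ as well, being a limit of difference quotients.

**Remark 2.1** In [11], $\Omega$ is a compact Euclidean set with a continuous density, and $f$ is twice continuously differentiable in $x$ and continuously differentiable in $\omega$. Continuity is used there jointly in $(x,\omega)$; see [11, (5.1) and (5.10)]. By the chain rule, $g$ and $\nabla g$ are then continuous on the compact set $\{\|x\|\le r\}\times\Omega$. Hence Assumption 2.1 holds with $M_r$ constant.

**Definition 2.1** ([5]) The Clarke generalized gradient $\partial F(z)$ of a locally Lipschitz function $F:R^p\to R$ is the convex hull of all limits of $\nabla F(z^j)$, where $z^j\to z$ through points at which $F$ is differentiable.

We use the equivalent form of this definition [5, Sect. 2.1 and Theorem 2.5.1]:
$$
\xi\in\partial F(z)\iff \xi^Tw\le\limsup_{y\to z,\ t\downarrow0}\frac{F(y+tw)-F(y)}{t}\quad\text{for all }w\in R^p .
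$$
Taking $y=z$ shows that
$$
\liminf_{t\downarrow0}\frac{F(z+tw)-F(z)}{t}\ge0\ \text{ for all }w\quad\Longrightarrow\quad 0\in\partial F(z). \tag{2.1}
$$

## 3 CVaR model and its approximation problems

Fix $\alpha\in(0,1)$, and put $c:=(1-\alpha)^{-1}$ and $[t]_+:=\max\{t,0\}$. In the form introduced by Rockafellar and Uryasev [16], the CVaR model of [11] is
$$
\min_{(x,u)\in R^n\times R_+}\ \Theta(x,u):=u+c\,\mathbf E\big[g(x,\omega)-u\big]_+ . \tag{3.1}
$$
The function $\Theta$ is finite and locally Lipschitz on $R^n\times R$. Indeed, for $\|x\|,\|x'\|\le r$,
$$
|\Theta(x,u)-\Theta(x',u')|\le(1+c)|u-u'|+c\,\mathbf E[M_r]\,\|x-x'\| .
$$

Let $\omega^1,\omega^2,\dots$ be independent samples with law $\mathcal P$, and let $N_k\to\infty$. Write
$$
\mathbf E_k\psi:=\frac1{N_k}\sum_{i=1}^{N_k}\psi(\omega^i).
$$
For each fixed integrable $\psi$, the strong law of large numbers gives
$$
\mathbf E_k\psi\to\mathbf E\psi\qquad\text{with probability one}. \tag{3.2}
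$$

For $\mu>0$, the plus function is smoothed by $h_\mu(t):=\mu\ln(1+e^{t/\mu})$ [10]. The derivative $h_\mu'(t)=e^{t/\mu}/(1+e^{t/\mu})$ is increasing, so $h_\mu$ is convex. Moreover,
$$
0\le h_\mu(t)-[t]_+=\mu\ln\big(1+e^{-|t|/\mu}\big)\le\mu\ln2 . \tag{3.3}
$$
With $\mu_k>0$ and $\mu_k\to0$, the approximation problems are
$$
\min_{(x,u)\in R^n\times R_+}\ \Theta_k(x,u):=u+c\,\mathbf E_k\,h_{\mu_k}\big(g(x,\omega)-u\big). \tag{3.4}
$$

**Definition 3.1** ([11, Definitions 5.2 and 5.3]) A point $(\bar x,\bar u)$ is stationary for (3.1) if $0\in\partial\Theta(\bar x,\bar u)$. A point $(x^k,u^k)$ is stationary for (3.4) if $\nabla\Theta_k(x^k,u^k)=0$, that is,
$$
c\,\mathbf E_k\big[p_k(\omega)\nabla g(x^k,\omega)\big]=0,\qquad 1-c\,\mathbf E_k\,p_k(\omega)=0, \tag{3.5}
$$
where $p_k(\omega):=h'_{\mu_k}\big(g(x^k,\omega)-u^k\big)$.

We now linearize the loss at $x$ in a direction $d\in R^n$, and set
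$$
\begin{aligned}
L(x,d,u)&:=u+c\,\mathbf E\big[g(x,\omega)+\nabla g(x,\omega)^Td-u\big]_+,\\
L_k(x,d,u)&:=u+c\,\mathbf E_k\,h_{\mu_k}\big(g(x,\omega)+\nabla g(x,\omega)^Td-u\big).
\end{aligned}
$$
In particular, $L(x,0,u)=\Theta(x,u)$ and $L_k(x,0,u)=\Theta_k(x,u)$.

## 4 Convergence analysis

Throughout this section the samples are independent with law $\mathcal P$, $N_k\to\infty$ and $\mu_k\to0$. An accumulation point depends on the sample, so (3.2) cannot be applied at it directly. The following lemma provides one event that serves for all points.

**Lemma 4.1** *Under Assumption 2.1, there is an event of probability one on which the following holds. Whenever $z^k\to z$ in $R^{2n+1}$ as $k$ runs through an infinite set of indices, $L_k(z^k)\to L(z)$ along the same indices.*

*Proof* For $z=(x,d,u)$ put
$$
\ell(z,\omega):=u+c\big[g(x,\omega)+\nabla g(x,\omega)^Td-u\big]_+ .
$$
Then $L(z)=\mathbf E\,\ell(z,\cdot)$, and (3.3) gives $|L_k(z)-\mathbf E_k\ell(z,\cdot)|\le c\mu_k\ln2$ for every $z$. The function $\ell$ is continuous in $z$, and $|\ell|\le(1+c)r+c(1+r)M_r$ for $\|z\|\le r$.

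For each open ball $B\subset R^{2n+1}$ with rational center and radius, let
$$
a_B(\omega):=\inf_{z\in B}\ell(z,\omega),\qquad b_B(\omega):=\sup_{z\in B}\ell(z,\omega).
$$
These functions are measurable, since the rational points of $B$ give the same infimum and supremum. They are integrable by the bound on $\ell$. There are countably many of them, so (3.2) holds for all of them on a single event of probability one.

On this event, let $z^k\to z\in B$. Then $z^k\in B$ for large $k$, and so
$$
\mathbf E\,a_B\le\liminf_kL_k(z^k)\le\limsup_kL_k(z^k)\le\mathbf E\,b_B .
$$
Take a sequence of such balls containing $z$ whose radii tend to zero. By continuity, $a_B$ and $b_B$ tend pointwise to $\ell(z,\cdot)$. By dominated convergence, both outer terms tend to $L(z)$. □

In the next two proofs we work on the event of Lemma 4.1. We fix an accumulation point $(\bar x,\bar u)$ and let $k$ run through indices along which $(x^k,u^k)\to(\bar x,\bar u)$.

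**Theorem 4.1** *Let Assumption 2.1 hold, and let $(x^k,u^k)$ be a global optimal solution of (3.4) for each $k$. With probability one, every accumulation point $(\bar x,\bar u)$ of this sequence is a global optimal solution of (3.1).*

*Proof* Since $u^k\ge0$, we have $\bar u\ge0$. For every $(x,u)\in R^n\times R_+$, optimality gives
$$
L_k(x^k,0,u^k)\le L_k(x,0,u).
$$
By Lemma 4.1, the limit of this inequality is $\Theta(\bar x,\bar u)\le\Theta(x,u)$. □

For stationary points we argue in the same way, varying $d$ instead of $x$.

**Theorem 4.2** *Let Assumption 2.1 hold, and let $(x^k,u^k)$ be a stationary point of (3.4) for each $k$. With probability one, every accumulation point $(\bar x,\bar u)$ of this sequence is a stationary point of (3.1), that is, $0\in\partial\Theta(\bar x,\bar u)$.*

*Proof* The function $(d,u)\mapsto L_k(x^k,d,u)$ is convex, because $h_{\mu_k}$ is convex and its argument is affine in $(d,u)$. Its partial gradients at $(0,u^k)$ are the left-hand sides of (3.5), which vanish. Hence $(0,u^k)$ minimizes it:
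$$
L_k(x^k,0,u^k)\le L_k(x^k,d,u)\qquad\text{for all }(d,u)\in R^n\times R . \tag{4.1}
$$
By Lemma 4.1,
$$
\Theta(\bar x,\bar u)\le L(\bar x,d,u)\qquad\text{for all }(d,u)\in R^n\times R . \tag{4.2}
$$

Fix $(d,v)\in R^n\times R$ and let $0<t\le1$. Apply (4.2) at $(td,\bar u+tv)$ and use $[a]_+\le[b]_++|a-b|$. This gives
$$
\frac{\Theta(\bar x+td,\bar u+tv)-\Theta(\bar x,\bar u)}{t}\ \ge\ -c\,\mathbf E\left|\frac{g(\bar x+td,\omega)-g(\bar x,\omega)}{t}-\nabla g(\bar x,\omega)^Td\right| .
$$
The integrand on the right tends to zero as $t\downarrow0$. By the mean value theorem it is at most $2\|d\|M_r(\omega)$ for any fixed $r>\|\bar x\|+\|d\|$. So the right-hand side tends to zero by dominated convergence, and (2.1) yields $0\in\partial\Theta(\bar x,\bar u)$. □

By Remark 2.1, Theorems 4.1 and 4.2 contain Theorems 5.1 and 5.2 of [11], respectively.

**Remark 4.1** Theorem 4.2 remains true if we only require $\nabla\Theta_k(x^k,u^k)\to0$. Convexity then gives (4.1) with the additional term $\|\nabla\Theta_k(x^k,u^k)\|\,\|(d,u-u^k)\|$ on the right. This term tends to zero along the chosen indices, so (4.2) is unchanged.

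## 5 Conclusions

We have reproved both convergence theorems of Luo and Zhang for the CVaR model of the SSOCCP. Once the loss is linearized, global optimality and stationarity are both inequalities between values of $L_k$, and one scalar lemma carries them to the limit. Besides elementary calculus and the standard description of Clarke's gradient, the proofs use only the ordinary strong law of large numbers and dominated convergence. Under Assumption 2.1, they need neither compactness of $\Omega$, nor a density, nor second derivatives of $f$, nor differentiability in $\omega$.
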